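\documentclass[aps,onecolumn,notitlepage,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Exact stability threshold of consensus in the two-word, two-rate Naming Game\\ on lattices of dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the two-rate Naming Game, a model for populations of Large Language Model (LLM) agents, a listener accepts a known word with probability $\pi$ and an unknown word with probability $\phi$. Mean-field theory on the complete graph places the ordering transition at $R\equiv3\pi-2\phi-1=0$. We prove that, for two words, $\pi\ge\phi$ and $\phi<1$, this line is the exact stability threshold of consensus on $\Z^d$ in every dimension $d\ge2$. For all $R\ge0$, a finite seed of a second word dies out almost surely. For $R<0$ sufficiently close to zero, it survives with positive probability and the two words coexist in a stationary state. Survival holds for all $R<0$ when $d$ is large enough given $\phi$, and $d\ge4$ suffices at $\phi=0$. In particular, the threshold of the two-word stochastic Naming Game on the square lattice is exactly $1/3$. On every finite connected network, for $\pi>0$, the sign of $R$ also decides whether a randomly placed new word wins less or more often than a neutral one. The proofs rest on a decomposition of the game into three colours, which makes it superadditive above the line and subadditive below it.
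\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Naming Game (NG) is a standard model of how pairwise negotiation produces a shared convention~\cite{castellano,sharp}. Baronchelli, Dall'Asta, Barrat and Loreto~\cite{bdbl} found that it has a non-equilibrium phase transition when agents act on an agreement only with probability $\beta$. They located the transition by asking whether consensus on one word is stable against a second word, and obtained $\beta_c=1/3$ from the mean-field equations.

The model has returned as a description of interacting Large Language Model (LLM) agents, which form conventions of their own~\cite{ashery}. De Nobili, Iyer, Codello and Burioni~\cite{source} summarize an LLM listener by two acceptance rates, $\pi$ for a word in its inventory and $\phi$ for a word outside it. In the two-word sector of their complete-graph mean-field theory, the population orders when
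\begin{equation}
R\equiv3\pi-2\phi-1>0 .
\label{eq:R}
\end{equation}
The model of Ref.~\cite{bdbl} is the case $\phi=0$.

A decentralized population is seldom fully connected, and topology affects consensus among LLM agents~\cite{passaro}. One would expect a mean-field threshold to move once each agent has only a few neighbours, as it does for the Ising model and the contact process. For the NG the evidence is inconclusive. Degree-based mean-field theory and simulations on random networks gave $1/3$ again when links are selected uniformly~\cite{bdbl}. On the square lattice, finite-size scaling with an unlimited vocabulary gave $0.329\pm0.001$, with two words remaining just below the transition~\cite{brigatti}. The closest rigorous results are those of Foxall~\cite{foxall} on the deterministic NG on the complete graph, and of Lanchier~\cite{lanchier} on invasion by a word with a sufficient fitness advantage. To our knowledge, the transition of the unbiased game has not been located rigorously on any lattice.

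Here we show that the threshold~\eqref{eq:R} receives no correction from fluctuations in any dimension $d\ge2$. For the two-word game with $\pi\ge\phi$ and $\phi<1$, our contributions are:
\textit{(i)}~a decomposition into three colours, valid on every graph of bounded degree, which singles out $R=0$ without any closure approximation;
\textit{(ii)}~the exact stability threshold of consensus on $\Z^d$ for $d\ge2$, in the sense that finite seeds die for all $R\ge0$ and can survive in a strip below $R=0$;
\textit{(iii)}~survival for all $R<0$ under an explicit condition on $d$ and $\phi$, which covers $d\ge4$ at $\phi=0$;
\textit{(iv)}~a comparison of fixation probabilities on arbitrary finite connected networks, for $\pi>0$, which changes direction exactly at $R=0$.

In physical terms $R=0$ is a generalized voter point, in the sense of Dornic \emph{et al.}~\cite{dornic}. The rigorous theory of small perturbations of the voter model is due to Cox, Durrett and Perkins~\cite{cdp} in $d\ge3$, and to Cox, Merle and Perkins~\cite{cmp} and Cox and Perkins~\cite{cp} in $d=2$. We take from these works the plan of the survival proof in~\textit{(ii)}: the growth rate of a rare type is set by three non-colliding random walks, and growth is converted into survival by a block construction. Their theorems do not apply here, because the NG at $R=0$ is not a voter model and its moment equations do not close. The colour decomposition replaces the missing duality. It also gives extinction for all $R\ge0$, with no smallness assumption.

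\section{Model}
\label{sec:model}

Agents occupy the vertices of a graph of bounded degree, usually $\Z^d$ with nearest-neighbour edges. Each ordered pair of neighbours interacts at rate~$1$. The speaker utters a uniformly chosen word of its inventory. The listener accepts with probability $\pi$ if it knows the word and $\phi$ if it does not. After an acceptance both inventories are reduced to that word. After a refusal the listener adds the word if it is absent. Throughout the paper there are two words, $A$ and $B$, and
\begin{equation}
0\le\phi\le\pi\le1,\qquad\phi<1 .
\label{eq:range}
\end{equation}
This range contains the whole line $R=0$ except its endpoint $\pi=\phi=1$.

We write $\eta(x)=0,1,2$ for the inventories $A$, $AB$, $B$, and call $|\eta|=\sum_x\eta(x)$ the \emph{mass}. Up to exchanging its ends, an edge makes the transitions
\begin{equation}
\begin{array}{lll}
(2,0)\to(2,1),\ (1,0),\ (2,2),\ (0,0)&\text{at rates}&1-\phi,\ \ 1-\phi,\ \ \phi,\ \ \phi,\\[2pt]
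(1,0)\to(1,1),\ (2,2),\ (0,0)&\text{at rates}&(1-\phi)/2,\ \ \phi/2,\ \ 3\pi/2,\\[2pt]
(1,2)\to(1,1),\ (0,0),\ (2,2)&\text{at rates}&(1-\phi)/2,\ \ \phi/2,\ \ 3\pi/2,\\[2pt]
(1,1)\to(2,2),\ (0,0)&\text{at rates}&\pi,\ \ \pi .
\end{array}
\label{eq:rates}
\end{equation}
These rates are symmetric under $\eta\mapsto2-\eta$.

The game is \emph{monotone}, as Lanchier~\cite{lanchier} observed for $\pi=1$, $\phi=0$. Run $\eta\le\eta'$ with the same Poisson clocks and the same uniform variables for the word and for the answer. If both speakers say $B$, acceptance in $\eta$ implies acceptance in $\eta'$, because $\pi\ge\phi$. Acceptance produces the largest edge state, and refusal applies the increasing map $k\mapsto\max(k,1)$ to the listener. The case where both say $A$ is symmetric. In the remaining case $\eta$ says $A$ and cannot increase, while $\eta'$ says $B$ and cannot decrease. The order is therefore preserved.

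Let $L$ be the generator and $\Delta f(x)=\sum_{y\sim x}[f(y)-f(x)]$. Equation~\eqref{eq:rates} gives the exact identity
\begin{equation}
L\eta(x)=\kappa\Delta\eta(x)+rD_x(\eta),\qquad
D_x(\eta)=\one_{\eta(x)=1}\sum_{y\sim x}[1-\eta(y)],
\label{eq:drift}
\end{equation}
where
\[
\kappa=(1+\phi)/2,\qquad r=-R/2 .
\]
The \emph{critical game} has the same $\phi$ and $R=0$. We denote its generator by $L_0$ and its expectation by $\E_0$. By Eq.~\eqref{eq:drift}, $\E_0^\eta\eta_t=P_t\eta$ with $P_t=e^{t\kappa\Delta}$.

We write $\ip fg=\sum_xf(x)g(x)$, $\delta_x$ for a unit mass at $x$, and $\|\nabla f\|_\infty$ for the largest increment of $f$ across an edge. A \emph{walk} is a random walk with generator $\kappa\Delta$. The constant $C$ depends only on $d$ and $\phi$ and may change from line to line.

\section{Microscopic decomposition}
\label{sec:micro}

Give each site an unordered pair of tokens with colours $a$, $b$ or $c$. A colouring $\omega$ defines three configurations $a,b,c$, which count the tokens of each colour and satisfy $a+b+c\equiv2$. We construct a dynamics of colourings in which each colour plays, as nearly as possible, the two-word game against the other two. Put
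\[
\beta=\frac{\pi-\phi}{1-\phi},\qquad\beta'=\min(\beta,\tfrac12),\qquad\text{so that}\quad R=(1-\phi)(3\beta-1).
\]
On each edge, each of the four tokens gives its colour to all four at rate $\phi/2$. We call this move a \emph{flood}. In addition, the edge makes the following moves, together with their images under permutations of the colours and exchange of the ends, at $1-\phi$ times the listed rates:
\begin{equation}
\begin{array}{lll}
aa|bb\to aa|ab,\ \ ab|bb&\quad&1,\ \ 1,\\[2pt]
aa|ab\to aa|aa,\ \ ab|ab&&3\beta/2,\ \ 1/2,\\[2pt]
ab|ab\to aa|aa,\ \ bb|bb&&\beta,\ \ \beta,\\[2pt]
aa|bc\to aa|ab,\ \ aa|ac,\ \ ab|bc,\ \ ac|bc&&1/2\text{ each},\\[2pt]
ab|ac\to aa|aa,\ \ bc|bc,\ \ ab|ab,\ \ ac|ac&&\beta,\ \ \beta',\ \ 1/2-\beta',\ \ 1/2-\beta'.
\end{array}
\label{eq:colour}
\end{equation}
Let $\cL$ be the resulting generator.

\begin{lemma}\label{lem:marginal}
Each colour jumps with the rates~\eqref{eq:rates}, except for its jump to $(0,0)$ on an edge that carries three colours. The rate of that jump is at most the rate in Eq.~\eqref{eq:rates} if $R\ge0$, and at least that rate if $R\le0$. In particular, at $R=0$ each colour is a critical game.
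\end{lemma}

\begin{proof}
Floods send a colour with $k$ tokens on the edge to $(2,2)$ at rate $k\phi/2$ and to $(0,0)$ at rate $(4-k)\phi/2$. Subtracting this from Eq.~\eqref{eq:rates} leaves $1-\phi$ times the rates of the game with parameters $(\beta,0)$. We compare the latter with Eq.~\eqref{eq:colour}. The first three lines agree.

In $aa|bc$, colour $a$ has the correct rates. Each of $b,c$ goes to $(1,1)$ at the correct rate $1/2$, and to $(0,0)$ at rate $1/2$ instead of $3\beta/2$.

In $ab|ac$, colour $a$ goes to $(2,2)$ at the correct rate $\beta$, and to $(0,0)$ at rate $\beta'$ instead of $\beta$. Each of $b,c$ goes to $(1,1)$ at the correct rate $1/2$, and to $(0,0)$ at rate $\max(\beta,1/2)$ instead of $3\beta/2$.

All these discrepancies are nonpositive for $\beta\ge1/3$ and nonnegative for $\beta\le1/3$.
\end{proof}

\begin{proposition}\label{prop:add}
On any graph of bounded degree, fix a site $x$ and let $u_t(\eta)=\E^\eta\eta_t(x)$. If $R\ge0$ and $b+c\le2$, then
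\begin{equation}
u_t(b)+u_t(c)\le u_t(b+c).
\label{eq:add}
\end{equation}
If $R\le0$, the reverse inequality holds.
\end{proposition}

\begin{proof}
It suffices to treat finite graphs, since $u_t$ is the limit of its finite-volume versions. Start the colour dynamics from $b$, $c$ and $a=2-b-c$, and let $R\ge0$. By monotonicity $u_{t-s}$ is increasing, so Lemma~\ref{lem:marginal} gives
\[
\frac{d}{ds}\E\,u_{t-s}(a_s)=\E\bigl[(\cL-L)u_{t-s}(a_s)\bigr]\ge0 .
\]
Hence $u_t(a)\le\E a_t(x)$, and likewise for $b$ and $c$. Adding gives $u_t(a)+u_t(b)+u_t(c)\le2$. By the symmetry between the two words, $u_t(a)=2-u_t(b+c)$. For $R\le0$ every inequality is reversed.
\end{proof}

The colours also explain the nonlinear term in Eq.~\eqref{eq:drift}. For $x\sim y$, let $\theta_{xy}=0$ if the two tokens at $x$ have the same colour. Otherwise let $\theta_{xy}$ be the number of tokens at $y$ with the colour missing at $x$. Since $D(a)=-D(b+c)$, we have
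\begin{equation}
D_x(b)+D_x(c)-D_x(b+c)=D_x(a)+D_x(b)+D_x(c)=\sum_{y\sim x}\theta_{xy}\ge0 .
\label{eq:triple}
\end{equation}
Indeed, if $x$ holds $ab$, the neighbour $y$ contributes $2-a(y)-b(y)=c(y)$. Moreover $\theta_{xy}+\theta_{yx}=2\chi_e$, where $\chi_e$ is the indicator that $e=\{x,y\}$ carries three colours.

\section{Results}
\label{sec:results}

\subsection{Lattices}

A \emph{seed} is a configuration with $0<|\eta|<\infty$, that is, a finite perturbation of consensus on $A$. Consensus is \emph{stable} if every seed dies out almost surely. It is \emph{unstable} if every seed survives forever with positive probability. All statements assume Eq.~\eqref{eq:range}.

\begin{theorem}[Exact threshold]\label{thm:main}
Consider the two-word game on $\Z^d$.

\textup{(a)} If $d\ge1$ and $R\ge0$, consensus is stable. A seed supported in a cube of $n^d$ sites satisfies $\E|\eta_t|\le2n^d$ for all $t$.

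\textup{(b)} If $d\ge2$, there is $R_0=R_0(d,\phi)>0$ such that consensus is unstable for $-R_0<R<0$. In that range there is also a translation-invariant stationary distribution under which both words are almost surely present.

Consequently, for every $d\ge2$ and $\phi\in[0,1)$,
\[
\pi_c(\phi,d)\equiv\sup\{\pi\in[\phi,1]:\text{consensus is not stable}\}=\frac{1+2\phi}{3}.
\]
\end{theorem}

Let $g_d$ be the expected number of returns to the origin of discrete-time simple random walk on $\Z^d$. It decreases to $0$ as $d$ grows, and $g_4=0.239\ldots$~\cite{montroll}.

\begin{theorem}[Phase diagram in high dimension]\label{thm:high}
Suppose that
\begin{equation}
g_d<\bar g\equiv\frac{1-\phi}{4(1+3\phi)} .
\label{eq:gbar}
\end{equation}
Then consensus in the two-word game on $\Z^d$ is unstable for every $R<0$ and stable for every $R\ge0$. Condition~\eqref{eq:gbar} holds for all $d\ge4$ if $\phi=0$, and for all sufficiently large $d$ at any fixed $\phi<1$.
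\end{theorem}

Theorem~\ref{thm:main}(b) is proved in Secs.~\ref{sec:critical} and~\ref{sec:growth}, and Theorem~\ref{thm:high} in Sec.~\ref{sec:high}. The stable side follows directly from the decomposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The translates of the seed by $n\Z^d$ have disjoint supports. Apply Eq.~\eqref{eq:add} repeatedly to finitely many of them, and use $u_t\le2$. By translation invariance,
\[
\sum_{z\in n\Z^d}\E\,\eta_t(x+z)\le2\qquad\text{for every }x .
\]
Summing over $x$ in the cube gives $\E|\eta_t|\le2n^d$. By Fatou's lemma, $\liminf|\eta_t|<\infty$ almost surely along integer times.

Every seed has an edge $(1,0)$ or $(2,0)$, which lowers the mass at rate at least $1/2$ because $\pi\ge1/3$. The total jump rate is at most $4d|\eta|$. The probability of dying out in one unit of time is thus bounded below on each set $\{|\eta|\le m\}$. L\'evy's zero--one law gives almost sure extinction.
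\end{proof}

\subsection{Arbitrary finite networks}

\begin{theorem}\label{thm:finite}
Let $\pi>0$ and take any connected graph with $N\ge2$ vertices. Start from consensus on $A$ and add $B$ to the inventory of a uniformly chosen agent. The probability of ending in consensus on $B$ is less than, equal to, or greater than $1/(2N)$ according as $R>0$, $R=0$, or $R<0$.
\end{theorem}

\begin{proof}
Any word that is present can take over, so consensus is reached almost surely. The probability that $B$ wins is $h(\eta)=\lim_tu_t(\eta)/2$. It satisfies $Lh=0$ and $h(\delta_x)>0$. At $R=0$ the mass is a martingale, and $h(\eta)=|\eta|/(2N)$.

Let $R>0$. Proposition~\ref{prop:add} gives $\sum_xh(2\delta_x)\le1$, and $H\equiv h(a)+h(b)+h(c)\le1$ for every colouring. Consider the colouring with $bc$ at $x$ and $aa$ elsewhere. The rates in the proof of Lemma~\ref{lem:marginal} give $\cL H=R\deg(x)\,h(\delta_x)>0$ there. So $H$ is not maximal at this colouring, and $H<1$. This says that $2h(\delta_x)<h(2\delta_x)$, whence $\sum_xh(\delta_x)<1/2$. For $R<0$ every inequality is reversed.
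\end{proof}

\section{Drift on the critical line}
\label{sec:critical}

In this section $R=0$ and the graph is $\Z^d$ with $d\ge2$. The term $D$ in Eq.~\eqref{eq:drift} has no fixed sign. We show that its time average is a positive linear growth term, up to a remainder that is small at low density.

Let $\tau$ be an independent exponential time of mean $S\ge2$, and define
\[
\bar D_x(\eta)=\E_0^\eta D_x(\eta_\tau),\qquad
\gamma(x)=\bar D_x(\delta_0),\qquad
p=\sum_x\gamma(x),\qquad
\cR(\eta)=\gamma*\eta-\bar D(\eta).
\]
Since $|D_x(\eta)|\le2d\,\eta(x)$ and $\E_0^\eta\eta_t=P_t\eta$,
\begin{equation}
\|\gamma\|_1\le2d,\qquad\sum_x|x|\,|\gamma(x)|\le C\sqrt S,\qquad\|\cR(\eta)\|_1\le4d|\eta| .
\label{eq:crude}
\end{equation}
For finite $\eta\le\eta'$, the monotone coupling gives $\E_0\|\eta'_t-\eta_t\|_1=\|\eta'-\eta\|_1$. The map $D$ is Lipschitz in $\ell^1$. Passing through the pointwise minimum, we obtain for all finite $\eta,\eta'$
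\begin{equation}
\|\bar D(\eta)-\bar D(\eta')\|_1\le C\|\eta-\eta'\|_1 .
\label{eq:lip}
\end{equation}
Put $\rho_\pm(t)=(\ln t)^{-3\pm1/10}$ if $d=2$, and $\rho_\pm(t)=1$ if $d\ge3$.

\begin{proposition}\label{prop:drift}
We have $p\ge C^{-1}\rho_-(S)$. For every finite $\eta$ and $s\ge2$, the remainder $\cR(\eta)$ is pointwise nonnegative and
\begin{equation}
\|\cR(\eta)\|_1\le C\Bigl(\frac sS\,|\eta|+\rho_+(s)\,\|P_s\eta\|_2^2\Bigr).
\label{eq:rem}
\end{equation}
\end{proposition}

The proof occupies the rest of the section. By Eq.~\eqref{eq:triple}, it amounts to counting the edges that carry three colours.

\subsection{A reference dynamics}

For a triple of sites $\bx=(x_1,x_2,x_3)$, not all equal, let $F_\bx(\omega)$ be the probability that tokens drawn from these sites without replacement have three different colours. Then
\begin{equation}
\chi_{\{x,y\}}=F_{(x,x,y)}+F_{(y,y,x)} .
\label{eq:chiF}
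\end{equation}
Let $\cL_{\rm ref}$ have the same floods as $\cL$, with the moves~\eqref{eq:colour} replaced by copying: each token copies each token at each neighbouring site at rate $(1-\phi)/4$.

Tracing the three sampled tokens backwards gives $\cL_{\rm ref}F_\bx=\mathcal AF_\bx$. Here $\mathcal A$ acts on $\bx$ and generates the following chain $\bX_t=(X^1_t,X^2_t,X^3_t)$ of lineages.
\begin{itemize}
\item Each lineage jumps to each of the two token positions at each neighbouring site at rate $(1-\phi)/4$. The chain is killed if that position is occupied by another lineage.
\item Each edge is flooded at rate $2\phi$. This kills the chain if at least two lineages are on the edge. A single lineage on the edge moves to a uniformly chosen end.
\end{itemize}
All functions are set to zero after killing. Let $q(t)$ be the probability that the chain started from $(x,x,y)$, $x\sim y$, is alive at time $t$.

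If one lineage is ignored, the other two follow the same rules. Their total rate of moving or being killed is always $4d\kappa$, and each step of a lineage to a given neighbouring site has rate at most $\kappa$. Hence
\begin{equation}
\text{the killed transition kernel of two lineages is at most that of two independent walks.}
\label{eq:pair}
\end{equation}

We now compute the contribution of an edge $e$ to $(\cL-\cL_{\rm ref})F_\bx$. At $\beta=1/3$ the two dynamics agree on $e$ unless its state is of type $ab|ab$ or $ab|ac$.

If at most one point of $\bx$ lies on $e$, then $F_\bx$ is affine in the colour counts on $e$. These have the same drift in both dynamics, so the contribution is zero. If all three points lie on $e$, it is again zero: both dynamics give $0$ in $ab|ab$ and $-(1-\phi)/2$ in $ab|ac$.

Suppose that exactly two points lie on $e$, and condition on the colour of the third token. We then need the rate of change of the probability that the two tokens from $e$ have two prescribed colours. In units of $1-\phi$ and omitting floods, these rates under $(\cL,\cL_{\rm ref})$ are
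\[
\begin{array}{cc|ccc}
\text{state}&\text{colours}&\text{both from the left}&\text{both from the right}&\text{one from each end}\\ \hline
ab|ab&\{a,b\}&(-2/3,\,-1/2)&(-2/3,\,-1/2)&(-1/3,\,0)\\
ab|ac&\{a,b\}&(-5/6,\,-3/4)&(1/6,\,1/4)&(-1/6,\,0)\\
ab|ac&\{b,c\}&(1/3,\,1/4)&(1/3,\,1/4)&(-1/12,\,-1/4)
\end{array}
\]
The other cases vanish or follow by symmetry. Only the last row has a positive difference. Therefore
\begin{equation}
\cL F_\bx\le\mathcal AF_\bx+\sum_e\sigma_e(\bx)\chi_e .
\label{eq:source}
\end{equation}
Here $\sigma_e(\bx)=0$ unless exactly two points of $\bx$ lie on $e$. It equals $(1-\phi)/6$ if they are at different ends, and $(1-\phi)/12$ if they are at the same end.

\subsection{Closing the inequality}

By Eq.~\eqref{eq:chiF}, the error in Eq.~\eqref{eq:source} is made of the quantity that we wish to bound. The next lemma shows that it can be absorbed. Write $\sigma=\sum_e\sigma_e$.

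\begin{lemma}\label{lem:gain}
For the chain started from $(x,x,y)$ with $x\sim y$, we have $\alpha\equiv2\,\E\int_0^\infty\sigma(\bX_t)\,dt<1$.
\end{lemma}

\begin{proof}
Let $n_0$ and $n_1$ count the pairs of lineages at the same site and at adjacent sites. Then
\[
\sigma\le\bar\sigma\equiv(1-\phi)(n_1+d\,n_0)/6 .
\]
The inequality is strict in the initial state, where one edge carries all three lineages and contributes nothing to $\sigma$.

Let $\Phi=(5+n_0)/12$ on living states. Through copying, each adjacent pair kills the chain at rate $(1-\phi)/2$, and becomes a same-site pair at no more than that rate. A same-site pair is broken by copying at rate $2d(1-\phi)$. Floods never increase $\Phi$. Treating the terms $5/12$ and $n_0/12$ separately, we get
\[
\mathcal A\Phi\le(1-\phi)\Bigl(-\frac{5n_1}{24}+\frac{n_1}{24}-\frac{d\,n_0}{6}\Bigr)=-\bar\sigma .
\]
Initially $\Phi=1/2$, so $\E\int_0^\infty\bar\sigma(\bX_t)\,dt\le1/2$. The chain spends a positive time in its initial state, which gives the strict inequality for $\sigma$.
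\end{proof}

Start the colour dynamics with finite $b$ and $c$, and let $J(t)=\sum_e\E\chi_e(\omega_t)$. Note that $J(t)\le2d|c|$. Apply Duhamel's formula to Eq.~\eqref{eq:source} and sum over all $\bx=(x,x,y)$ with $x\sim y$. There are two such triples per edge, so the lattice symmetries give $\sum_\bx\E^\bx\sigma_e(\bX_u)=2\,\E\sigma(\bX_u)$ for every $e$. Thus
\[
J(t)\le J_0(t)+\int_0^t2\,\E\sigma(\bX_u)\,J(t-u)\,du,\qquad
J_0(t)=\sum_\bx\sum_{i\ne j}\E^\bx\bigl[b(X_t^i)\,c(X_t^j);\ \text{alive at }t\bigr].
\]
Integrating against the law of $\tau$ yields
\begin{equation}
\E J(\tau)\le(1-\alpha)^{-1}\,\E J_0(\tau).
\label{eq:renewal}
\end{equation}

Now write $\eta=\delta_{y_1}+\dots+\delta_{y_n}$. For each $k$, start the colours from $b=\delta_{y_1}+\dots+\delta_{y_{k-1}}$ and $c=\delta_{y_k}$. The processes $b_t$, $c_t$ and $b_t+c_t=2-a_t$ are critical games. Take the expectation of Eq.~\eqref{eq:triple} at time $\tau$ and sum over $k$. The left side telescopes to $\cR(\eta)$, which is therefore nonnegative. Using Eq.~\eqref{eq:renewal} and $b\le\eta$,
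\[
\|\cR(\eta)\|_1\le C\sum_\bx\sum_{i\ne j}\E^\bx\bigl[\eta(X^i_\tau)\,\eta(X^j_\tau);\ \text{alive at }\tau\bigr].
\]
By translation invariance, the event $\tau\le2s$ contributes at most $C(s/S)|\eta|$. On $\tau=t>2s$, condition at time $s$ and use Eq.~\eqref{eq:pair}. Each term is then at most
\[
\E^\bx\bigl[P_{t-s}\eta(X_s^i)\,P_{t-s}\eta(X_s^j);\ \text{alive at }s\bigr].
\]
By the Cauchy--Schwarz inequality, the sum of this over the translates of $\bx$ is at most $q(s)\|P_{t-s}\eta\|_2^2\le q(s)\|P_s\eta\|_2^2$. Appendix~\ref{app:walks} shows that $q\le C\rho_+$, which proves Eq.~\eqref{eq:rem}.

\subsection{Positivity of the growth rate}

Start each site independently and uniformly in $aa$, $bb$ or $cc$. The inequality $\bar D(\eta)\le\gamma*\eta$ extends to infinite $\eta$, since both sides are continuous in the product topology. Sum it over the three colours and use Eq.~\eqref{eq:triple}. For any edge $e$ this gives
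\begin{equation}
p\ge d\,\E\chi_e(\omega_\tau).
\label{eq:plower}
\end{equation}

Call a triple of sites \emph{separated} if no two are equal or adjacent. Let $q_-(t)$ be the probability that three independent walks stay separated up to time $t$. In Appendix~\ref{app:walks} we fix a starting triple $\bx$ for which $q_-\ge C^{-1}\rho_-$.

No edge touches two points of a separated triple. At such triples, the nonnegative function $\E[a_t(x_1)b_t(x_2)c_t(x_3)]$ therefore solves the heat equation of three independent walks, and it equals $8/27$ at $t=0$. At $\bx$ it is thus at least $(8/27)\,q_-(t)$. So a fixed box containing $\bx$ holds all three colours at time $t$ with probability at least $q_-(t)/27$.

Suppose that the box holds three colours but none of its edges does. Some edge in the box has different colour sets at its two ends. One of the moves $aa|bb\to aa|ab$ and $aa|ab\to ab|ab$ then adds a colour to a site without removing any colour from any site. This can be repeated at most once per site, so a bounded sequence of such moves creates an edge with three colours. The sequence occurs in one unit of time, with no other move touching the box, with probability at least $C^{-1}$.

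All edges are equivalent, so $\E\chi_e(\omega_{t+1})\ge C^{-1}q_-(t)$. Restricting Eq.~\eqref{eq:plower} to $1\le\tau\le S$ gives $p\ge C^{-1}\rho_-(S)$. This completes the proof of Proposition~\ref{prop:drift}.

\section{Growth of a seed below the critical line}
\label{sec:growth}

We prove Theorem~\ref{thm:main}(b). Fix $d\ge2$ and $\phi$, and let $r\downarrow0$. The objects $\bar D$, $p$ and $\cR$ still refer to the critical game. Set
\[
\Lambda=\ln\frac1r,\qquad S=\frac{1}{r\Lambda^{20}},\qquad s=\frac1{r\Lambda^{30}},\qquad t_*=\frac1{rp},\qquad\ell=\lceil\sqrt{t_*}\,\rceil,\qquad
M=\begin{cases}\lceil t_*\Lambda^{-1/2}\rceil,&d=2,\\ \lceil t_*\Lambda\rceil,&d\ge3.\end{cases}
\]
By Proposition~\ref{prop:drift} and Eq.~\eqref{eq:crude},
\begin{equation}
C^{-1}\le rt_*\le C\Lambda^4,\qquad rt_*\,\rho_+(s)\le C\Lambda^{1/5}.
\label{eq:scales}
\end{equation}

\subsection{The corrected field}

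We replace $D$ by $\bar D$ with a resolvent corrector, a standard device~\cite{kv}. Define $\tilde\eta=\eta+rS\bar D(\eta)$. By Eq.~\eqref{eq:lip}, the map $\eta\mapsto\tilde\eta-\eta$ vanishes at $0$ and has Lipschitz constant at most $C\Lambda^{-20}$ in $\ell^1$.

The resolvent equation reads $SL_0\bar D=\bar D-D$. The rates of $L$ and $L_0$ differ by $O(r)$ on at most $2d|\eta|$ edges, so $\|(L-L_0)\bar D\|_1\le Cr|\eta|$. Hence $L\tilde\eta=\kappa\Delta\eta+r\bar D(\eta)$, up to an error of $\ell^1$ norm at most $Cr^2S|\eta|$. By Eq.~\eqref{eq:crude}, $\ip f{\gamma*\eta}=p\ip f\eta+O(\sqrt S\,\|\nabla f\|_\infty|\eta|)$. With Eq.~\eqref{eq:scales}, we obtain for every bounded $f$
\begin{equation}
\ip f{L\tilde\eta}=\ip{\kappa\Delta f+f/t_*}{\eta}-r\ip f{\cR(\eta)}
+O\Bigl(\frac{\|f\|_\infty+\sqrt{t_*}\,\|\nabla f\|_\infty}{\Lambda^{8}\,t_*}\,|\eta|\Bigr).
\label{eq:corrected}
\end{equation}

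Let $\square=[-1,1]^d$ and let $e_1$ be the first unit vector. Fix a smooth nonzero function $0\le\psi\le1$ supported in $\square+2e_1$. Let $H_u$ be the heat semigroup on $\mathbb R^d$ with generator $\kappa\nabla^2$, and choose $K$ so that $e^KH_K\psi\ge3$ on $\square$. The function
\[
\varphi(u,z)=e^{K-u}H_{K-u}\psi(z)-e^{-u},\qquad0\le u\le K,
\]
has bounded derivatives and solves $\partial_u\varphi+\kappa\nabla^2\varphi+\varphi=0$. It satisfies $\varphi(0,\cdot)\ge2$ on $\square$ and $\varphi(K,\cdot)\le\psi$. Choose $K'$ so that $\varphi\le-e^{-K}/2$ outside $K'\square$ for all $u\le K$. Neither $K$ nor $K'$ depends on $r$.

Let $\xi_t$ be the game in which any mass outside $K'\ell\,\square$ is erased as soon as it appears. By monotonicity it lies below the unrestricted game.

\begin{lemma}\label{lem:block}
Let $\xi_0$ have mass $M$ and be supported in $\ell\,\square$. With probability tending to $1$ as $r\downarrow0$, uniformly in $\xi_0$, the configuration $\xi_{Kt_*}$ has mass at least $M$ in each of the cubes $\ell(\square\pm2e_1)$.
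\end{lemma}

\begin{proof}
The increment of any function $Z(\xi_t)$ is the sum of $\int LZ\,dt$, a martingale of compensated interaction jumps, and the changes due to erasures. We apply this to four functions.

\emph{Step 1: total mass.} Let $Z=\ip1{\tilde\xi}=(1+o(1))|\xi|$. Since $\cR\ge0$, Eq.~\eqref{eq:corrected} gives $LZ\le2Z/t_*$. Erasing a unit of mass lowers $Z$ by at least $1/2$. Thus $e^{-2t/t_*}Z$ is a supermartingale, and
\begin{equation}
\sup_{t\le Kt_*}\E|\xi_t|\le CM,\qquad\E[\text{mass erased by time }Kt_*]\le CM .
\label{eq:mass}
\end{equation}
Fix a large $m$. Let $\zeta$ be the minimum of $Kt_*$ and the first time at which $|\xi_t|\ge mM$. By the maximal inequality, $\zeta<Kt_*$ has probability at most $C/m$.

\emph{Step 2: noise.} Let $I(\xi)$ count the edges not in state $(0,0)$ or $(2,2)$. We claim that
\begin{equation}
\E\int_0^{Kt_*}I(\xi_t)\,dt=o(M^2).
\label{eq:noise}
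\end{equation}
For $d\ge3$ this follows from $I\le2d|\xi|$ and $t_*=o(M)$.

For $d=2$, take $W=\int_0^{1/r}P_u\,du$ and $Z=\ip\xi{W\xi}$. Then $0\le W\xi\le2/r$, so $0\le Z\le2|\xi|/r$, and erasing a unit of mass lowers $Z$ by at most $4/r$. The kernel $W$ is nonnegative with diagonal at least $\Lambda/C$. Each edge counted by $I$ jumps at rate at least $C^{-1}$, and no jump raises one end while lowering the other. Hence
\[
LZ\ge2\ip{(P_{1/r}-1)\xi}{\xi}+2r\ip{W\xi}{D(\xi)}+C^{-1}\Lambda I\ge-C|\xi|+C^{-1}\Lambda I .
\]
By Eq.~\eqref{eq:mass} and $1/r\le Ct_*$, the left side of Eq.~\eqref{eq:noise} is at most $CMt_*/\Lambda=o(M^2)$.

\emph{Step 3: crowding.} Let $U=\int_{2s}^{t_*}P_u\,du$, and let $U_0$ be its diagonal entry, which is its largest. We have $U_0\le C\ln\Lambda$ for $d=2$ and $U_0\le Cs^{-1/2}$ for $d\ge3$. In both cases
\begin{equation}
U_0M/t_*\le C\Lambda^{-1/3}.
\label{eq:U0}
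\end{equation}
Put $f=U\tilde\xi$ and $Z=\ip{\tilde\xi}{U\tilde\xi}\ge0$. Then $LZ\le2\ip f{L\tilde\xi}+CU_0I$.

To apply Eq.~\eqref{eq:corrected}, note that $\|f\|_\infty\le CU_0|\xi|$ and $f\ge-CrSU_0|\xi|$. Also $\|\nabla f\|_\infty\le C\sqrt{t_*}$, because $\tilde\xi$ is bounded and $\|\nabla P_u\tilde\xi\|_\infty\le Cu^{-1/2}$. The entries of $P_{t_*}$ are at most $CU_0/t_*$, so
\[
\ip{\kappa\Delta f}\xi=\ip{(P_{t_*}-P_{2s})\tilde\xi}\xi\le-\|P_s\xi\|_2^2+CU_0|\xi|^2/t_*+C\Lambda^{-20}|\xi| .
\]
The lower bound on $f$, with $\cR\ge0$ and Eq.~\eqref{eq:crude}, gives $-r\ip f\cR\le Cr^2SU_0|\xi|^2\le CU_0|\xi|^2/t_*$. Altogether,
\[
LZ\le-2\|P_s\xi\|_2^2+C\bigl(U_0|\xi|^2/t_*+U_0I+\Lambda^{-8}|\xi|\bigr).
\]
Initially $Z\le CU_0M^2$. Up to time $\zeta$, erasing a unit of mass changes $Z$ by at most $CU_0mM$. Equations~\eqref{eq:mass}--\eqref{eq:U0} therefore give, with a constant $C_m$ depending also on $m$,
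\[
\E\int_0^\zeta\|P_s\xi_t\|_2^2\,dt\le C_m\bigl(U_0M^2+\Lambda^{-8}Mt_*\bigr)\le C_m\Lambda^{-1/3}Mt_* .
\]
Inserting this in Eq.~\eqref{eq:rem} and using Eq.~\eqref{eq:scales},
\begin{equation}
r\,\E\int_0^\zeta\|\cR(\xi_t)\|_1\,dt\le C_m\bigl(\Lambda^{-6}+\Lambda^{1/5-1/3}\bigr)M=o(M).
\label{eq:small}
\end{equation}

\emph{Step 4: transport.} Let $f_t(x)=\varphi(t/t_*,x/\ell)$ and $Z_t=\ip{f_t}{\tilde\xi_t}$, so that $Z_0\ge(2-o(1))M$. Taylor expansion gives $\partial_tf_t+\kappa\Delta f_t+f_t/t_*=o(1/t_*)$ uniformly. By Eq.~\eqref{eq:corrected}, the drift of $Z_t$ is at least $-Cr\|\cR(\xi_t)\|_1-o(|\xi_t|/t_*)$. By Eqs.~\eqref{eq:mass} and~\eqref{eq:small}, its negative part integrated up to $\zeta$ has mean $o(M)$.

The martingale part has bounded jumps, and its variance is $o(M^2)$ by Eq.~\eqref{eq:noise}. Erasures take place where $f_t\le-e^{-K}/2$, so they increase $Z_t$ for small $r$.

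With probability at least $1-C/m-o(1)$, we thus have $\zeta=Kt_*$ and $Z_\zeta\ge3M/2$. On this event $\ip{f_\zeta}{\xi_\zeta}\ge M$. Since $\varphi(K,\cdot)\le\psi$, the cube $\ell(\square+2e_1)$ has mass at least $M$. The number $m$ is arbitrary, and the other cube follows by reflection.
\end{proof}

\subsection{Survival and coexistence}

For $j+n$ even, call $(j,n)$ \emph{good} if the cube $\ell(\square+2je_1)$ has mass at least $M$ at time $nKt_*$. Given a good site, keep exactly $M$ units of this mass and apply Lemma~\ref{lem:block}. By monotonicity, $(j-1,n+1)$ and $(j+1,n+1)$ are both good on an event of probability $1-o(1)$. This event is determined by the clocks and uniform variables in a space-time box whose size, measured in blocks, does not depend on $r$.

These are the hypotheses of the comparison theorem for oriented percolation~\cite[Theorems 4.1--4.3]{durrett}. It states that the good sites contain the wet sites of a finitely dependent oriented percolation of density $1-o(1)$, with a fixed range of dependence. When the density is close enough to $1$, the cluster of a single site is infinite with positive probability. Moreover, if all sites are initially wet, the origin is wet at each large even time with probability at least $9/10$.

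Any seed reaches mass $M$ in $\ell\,\square$ with positive probability. Hence consensus is unstable for all small $r>0$.

Finally, start from $\eta\equiv1$. Since $M\le\ell^d$, all blocks are initially good for $B$ and, by symmetry, for $A$. Both words are then present in $\ell\,\square$ at time $2nKt_*$ with probability at least $4/5$, for all large $n$. With a fixed positive probability, no clock touching that cube rings during the next $2Kt_*$ units of time. The probability that it holds both words is thus bounded below at all large times.

Any weak limit of the time-averaged laws is stationary and translation invariant, and it is not concentrated on the two consensus states. Removing these two atoms and normalizing gives the required distribution. This completes the proof of Theorem~\ref{thm:main}.

\section{Phase diagram in high dimension}
\label{sec:high}

To prove Theorem~\ref{thm:high}, it remains to show survival for $R<0$. Here $0<r\le1/2$, since $\pi\ge\phi$. As in the Holley--Liggett proof for the contact process~\cite{hl}, we look for a function of the configuration that drifts away from extinction. We use a capacity for a softly killed random walk.

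\subsection{Capacity of a seed}

Let $(\mathsf S_n)$ be discrete-time simple random walk, and let $G(x,y)$ be its expected number of visits to $y$ at times $n\ge1$ when started from $x$. Then $G(x,y)=g_d$ both for $y=x$ and for $y\sim x$. For finitely supported $V:\Z^d\to[0,1)$, define
\[
w(x)=\E^x\prod_{n\ge1}[1-V(\mathsf S_n)]\in(0,1],\qquad\Psi(V)=\ip Vw .
\]
Telescoping the product gives $w=1-G(Vw)$. It follows that
\[
\Psi(V)=\max_v\bigl\{\ip V{2v-v^2}-\ip{Vv}{G(Vv)}\bigr\}.
\]
Indeed, $v=w$ is a critical point with value $\ip Vw$. The functional is concave because $1+G$ is positive semidefinite and $V\ge V^2$.

Change $V$ by $\delta V$, supported on one edge, and use the old $w$ as a trial function. This gives
\begin{equation}
\Psi(V+\delta V)-\Psi(V)\ge\ip{\delta V}{w^2}-g_d\ip{\delta V}w^2 .
\label{eq:cap}
\end{equation}

We take $V(x)=V_{\eta(x)}$, with $V_0=0$, $V_1=r$ and $V_2=2r-r^2/2$. For a transition $\eta\to\eta+\delta\eta$, put
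\[
\Gamma=r^2\|\delta\eta\|_1\ip{|\delta\eta|}{w^2},\qquad\Xi=\ip{\delta V}{w^2}-g_d\Gamma .
\]
Since $|\delta V|\le r|\delta\eta|$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:cap} show that the increment of $\Psi$ is at least $\Xi$. We prove below that, summing over all transitions,
\begin{equation}
\sum\text{rate}\cdot\Xi\ \ge\ (\bar g-g_d)\sum\text{rate}\cdot\Gamma .
\label{eq:capdrift}
\end{equation}

This suffices. We have $|\Xi|\le(r^{-1}+g_d)\Gamma$ and $\Gamma\le9r^2$. For small $\epsilon>0$, therefore, $e^{-\epsilon\Xi}-1\le-\epsilon\Xi+C_r\epsilon^2\Gamma$, with $C_r$ independent of $\eta$. By Eqs.~\eqref{eq:gbar} and~\eqref{eq:capdrift}, $e^{-\epsilon\Psi}$ is a bounded supermartingale for small enough $\epsilon$. It equals $1$ at extinction and is less than $1$ at every seed. So every seed survives with positive probability.

\subsection{Drift of the capacity}

Consider an edge with $\eta(x)=k$ and $\eta(y)=l$. Let $v_{kl}$ be its contribution to the drift of $\one_{\eta(x)=2}$. Let $n_{kl}$ be the sum over its transitions of the rate times $|\delta\eta(x)|\,\|\delta\eta\|_1$. Both vanish for $kl=00$ and $kl=22$. Otherwise Eq.~\eqref{eq:rates} gives
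\[
\begin{array}{c|ccccccc}
kl&01&02&10&11&12&20&21\\ \hline
v_{kl}&\phi/2&\phi&\phi/2&\pi&3\pi/2&-1&-1/2\\
n_{kl}&\ (1+5\phi)/2\ &\ 1+3\phi\ &\ 3(\pi+\phi)/2\ &\ 4\pi\ &\ 3(\pi+\phi)/2\ &\ 1+3\phi\ &\ (1+5\phi)/2
\end{array}
\]
Put $z_{kl}=v_{kl}/2+\bar g\,n_{kl}$ and
\[
\mu_{kl}=\kappa(l-k)+r\bigl[\one_{k=1}(1-l)-z_{kl}\bigr].
\]
By Eq.~\eqref{eq:drift}, inequality~\eqref{eq:capdrift} is equivalent to $\sum_xw(x)^2\sum_{y\sim x}\mu_{\eta(x)\eta(y)}\ge0$.

Write $\nu=\bar g(1+5\phi)/2$, and note that $\nu\le(1+\phi)/8$. Then $z_{01}=\phi/4+\nu$ and $z_{02}=(1+\phi)/4$. Since $r\le1/2$, the numbers $\lambda_l=\mu_{0l}$ satisfy
\begin{equation}
\lambda_0=0,\qquad\lambda_1\ge\frac{7+5\phi}{16},\qquad\lambda_2\ge\frac{7(1+\phi)}8 .
\label{eq:lambda}
\end{equation}
The value $w(x)$ is the average of $(1-V)w$ over the neighbours of $x$. Apply Jensen's inequality to its square, multiply by $\lambda_{\eta(x)}$, and sum over $x$. This gives
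\[
\sum_xw(x)^2\sum_{y\sim x}\bigl[\lambda_{\eta(x)}-(1-V(x))^2\lambda_{\eta(y)}\bigr]\le0 .
\]
It is thus enough to check that $\mu_{kl}+\lambda_k-(1-V_k)^2\lambda_l\ge0$ for all $k,l$. After division by $r$, this condition reads
\begin{equation}
E_{kl}+\frac{V_k(2-V_k)}r\,\lambda_l\ge0,\qquad E_{kl}=\one_{k=1}(1-l)-z_{kl}-z_{0k}+z_{0l}.
\label{eq:nine}
\end{equation}
The table gives $E_{0l}=E_{2l}=0$ for all $l$. For $k=1$ we use $3\pi\le1+2\phi$ to get
\begin{align*}
E_{10}&\ge1-\phi/2-2\nu\ge0,\\
E_{11}&=-\frac{\pi(3+\phi)}{2(1+3\phi)}\ge-\frac{3+\phi}6,\\
E_{12}&\ge-1-\phi/2-2\nu\ge-\frac{5+3\phi}4 .
\end{align*}
The coefficient of $\lambda_l$ in Eq.~\eqref{eq:nine} is then $2-r\ge3/2$. By Eq.~\eqref{eq:lambda},
\[
\tfrac32\lambda_1\ge\frac{21+15\phi}{32}\ge\frac{3+\phi}6,\qquad
\tfrac32\lambda_2\ge\frac{21(1+\phi)}{16}\ge\frac{5+3\phi}4 .
\]
This proves Eq.~\eqref{eq:nine}, and with it Theorem~\ref{thm:high}.

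\section{Discussion and outlook}
\label{sec:discussion}

The combination $3\pi-2\phi-1$ was obtained in Ref.~\cite{source} from a well-mixed approximation, but it is a property of a single edge. Its sign decides whether three competing copies of the game fit into the population or overfill it. This comparison uses no information about the network, which is why the same line appears on every finite connected graph and on $\Z^d$ for every $d\ge2$. Dimension enters through the frequency of edges that carry three colours, and so affects the speed of invasion.

For an LLM population that is well described by two constant rates and two competing words, the sign of $R$ therefore remains informative when communication is local. On the square lattice at $\phi=0$, the threshold of the infinite two-word system is exactly $1/3$. The estimate $0.329\pm0.001$ of Ref.~\cite{brigatti} concerns a different protocol, with empty initial inventories on tori of side at most $60$. The length $\ell$ in our proof diverges as $R\uparrow0$, which suggests that the difference is a finite-size effect.

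Several questions remain open. When Eq.~\eqref{eq:gbar} fails, in particular for $d=2$ and $d=3$, we have proved instability only in a strip below the line. We expect it for all $R<0$, but survival is not known to be monotone in $\pi$. In $d=1$ we have proved only stability for $R\ge0$. For $R>0$, stability against finite seeds does not by itself describe coarsening from a disordered state. Finally, the decomposition uses inventories of at most two words, and an extension would be needed to treat the further transitions seen with larger vocabularies~\cite{bdbl}.

\appendix
\section{Estimates for three random walks}
\label{app:walks}

We show that $q(t)\le C\rho_+(t)$ and, for a suitable starting triple, $q_-(t)\ge C^{-1}\rho_-(t)$, for all $t\ge2$. For $d\ge3$ the first bound is trivial. The second follows from transience if the starting points are far apart.

Let $d=2$. The order $(\ln t)^{-3}$ is known for the non-collision probability of three walks~\cite{cmp}. Our rules at short distance are different, so we prove the weaker bounds that we need, using the time scales of Ref.~\cite{cg}. The input is the Erd\H{o}s--Taylor estimate~\cite{et}: two independent planar walks started at distance $t^{\vartheta/2+o(1)}$ become adjacent by time $t$ with probability $\max(1-\vartheta,0)+o(1)$ as $t\to\infty$.

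Fix a small $\delta>0$ and put $t'=t^{1+\delta}$. Call a triple \emph{$t$-spread} if its three mutual distances lie between $t^{1/2}(\ln t)^{-5}$ and $t^{1/2}(\ln t)^5$. Run three independent walks from such a triple for a time between $t'-2t$ and $t'$. Each pair becomes adjacent with probability $\delta/(1+\delta)+o(1)$.

Two given pairs both become adjacent with probability at most $2\delta^2+o(1)$. To see this, stop when walks $1$ and $2$ first become adjacent. With probability $1-o(1)$ this time exceeds $t$. Walk $3$ is independent of the other two, and its law at any time beyond $t$ has atoms at most $C/t$. With probability $1-o(1)$ it is then at distance at least $t^{1/2}/\ln t$ from both. It subsequently meets a given one of them within time $t'$ with probability at most $\delta+o(1)$. Summing over the two possible orders of the meetings gives the claim.

By the Bonferroni inequalities, the probability that some pair becomes adjacent lies between $3\delta-9\delta^2-o(1)$ and $3\delta$ for large $t$.

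The lineages of Sec.~\ref{sec:critical} move as independent walks until two are adjacent. By recurrence, an adjacent pair causes killing within a further time $t$ with probability $1-o(1)$.

Independent walks whose initial distances are at most $3\sqrt t$ fail to be $t$-spread at time $t$ with probability at most $C(\ln t)^{-10}$. This follows from the bound on atoms and Chebyshev's inequality. By Eq.~\eqref{eq:pair}, the same bound holds for the event that the lineages are alive and not $t$-spread.

Choose $t_0$ large, and start the walks defining $q_-$ at mutual distances in $[\sqrt{t_0},3\sqrt{t_0}]$. Then $q_-(t_0)\ge1/2$, and for $t\ge t_0$ the Markov property gives
\[
q(t')\le(1-3\delta+10\delta^2)\,q(t)+\frac{C}{(\ln t)^{10}},\qquad
q_-(t')\ge(1-3\delta)\,q_-(t)-\frac{C}{(\ln t)^{10}},
\]
with $C$ independent of $t_0$. Iterate along the times $t_n$ with $\ln t_n=(1+\delta)^n\ln t_0$. The error terms decay like $(1+\delta)^{-10n}(\ln t_0)^{-10}$, which is geometrically faster than $(1-3\delta)^n$. For $t_0$ large enough, depending on $\delta$,
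\[
q(t_n)\le2\,(1-3\delta+10\delta^2)^n,\qquad q_-(t_n)\ge\tfrac14(1-3\delta)^n .
\]
Both right sides are constant multiples of $(\ln t_n)^{-3+O(\delta)}$. Taking $\delta$ small, and using that $q$ and $q_-$ are nonincreasing, proves the two bounds.

\end{document}
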